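# Sharp limits on phase-locking in Langevin equations for neural field fronts with balanced feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tightly noisy fronts can be phase-locked in the $N$-layer form of the nonlinear Langevin equations of Bressloff and Kilpatrick. We assume exponentially decaying interlaminar weights and balanced feedback, meaning that the feedback weights received by each layer integrate to zero. For all such weights and every noise level, a stationary distribution of the phase differences gives probability at least a constant times $R^{2-N(N-1)/2}$ to separations larger than $R$. The exponent cannot be improved. For every $N\ge3$ we construct a chain with Mexican hat feedback that approaches it in the weak noise limit. Thus the least number of layers that can lock is three, and the least number that can lock with finite variance is four. For three-layer chains with sufficiently strong feedforward excitation, we compute the exact exponent and decide when locking occurs. If such a chain locks at a speed different from the natural front speed, its center of mass has a stable limit law of index between $1$ and $3/2$. This happens at arbitrarily weak noise in an example whose deterministic dynamics has a unique, globally attracting locked state.

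## 1. Introduction

Noise makes the traveling fronts of a neural field wander [2], and coupling between layers can counteract the wandering [3, 4]. A standard model for $N$ identical layers is

$$
dU_j=\Big[-U_j+w*F(U_j)+\epsilon^{1/2}\sum_{k\ne j}J_{jk}*F(U_k)\Big]dt+\epsilon^{1/2}dW_j,\qquad x\in\mathbb R. \tag{1.1}
$$

Here $F$ is the firing rate, $w$ and $J_{jk}$ are the weights within and between layers, and the $W_j$ are independent, spatially extended Wiener processes. Early treatments linearized in the relative positions of the fronts and obtained Ornstein–Uhlenbeck (OU) processes.

Bressloff and Kilpatrick [1] kept the full dependence on position and derived nonlinear Langevin equations. For two layers they showed that excitatory coupling yields a unique locked state, whereas Mexican hat coupling can let noise separate the fronts. They took the absence of multistability as the condition for a linear-noise approximation to be reasonable. Under that approximation, they anticipated that $N$ layers would have a Brownian center of mass and $N-1$ OU modes.

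We ask how much of this picture holds for the nonlinear equations when the feedback between layers is *balanced*, so that its excitation and inhibition cancel in total. For the Mexican hat $e^{-|x|}-\beta e^{-|x|/\gamma}$ of [1], balance is the threshold $\beta=1/\gamma$ identified there. Two layers with balanced feedback never have stationary phase differences. More layers can, but only with power-law tails, and the supremum of the achievable tail exponents is

$$
\frac{N(N-1)}2-2 .
$$

In a three-layer example, the center of mass has non-Gaussian fluctuations of order $t^{2/\alpha}$, where $2<\alpha<3$ and $\alpha\to3$ as the noise vanishes. All results concern the Langevin equations. Their derivation from (1.1) is the formal one of [1].

The lower bound comes from the non-collision exponent of Brownian motions [5]. The main task is to show that pair interactions of neural field type can approach this exponent for every $N$. We know of no earlier result of this kind.

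The three-layer problem is related to reflected Brownian motion in a wedge, and our $\alpha$ is the exponent of Varadhan and Williams [6]. Sasamoto and Spohn [7] obtained oblique reflection as a limit of asymmetric short-range forces. The closest earlier work concerns zero-drift lattice walks in a quadrant [8, 9, 10], and our use of harmonic Lyapunov functions and averaged boundary drifts follows those papers. Da Costa, Menshikov and Wade [10] allow boundary layers of finite width and find return-time tails up to factors $t^{o(1)}$. Our process is a diffusion with penetrable walls, and its limit law requires an exact asymptotic equivalent. We obtain one by combining a harmonic function with an invariance principle, as Denisov and Wachtel [11] did for killed walks.

The paper proceeds as follows. In §2 we state the equations and treat two layers. We prove the lower bound in §3 and construct the matching chains in §4. In §5 we analyze three-layer chains.

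## 2. Fronts in weakly-coupled layers

### 2.1. Langevin equations

As in the explicit calculations of [1], let $F$ be a Heaviside function and $w(x)=e^{-|x|/\sigma}/2\sigma$, and let the natural front speed be $c>0$. We assume throughout that $|J_{jk}(x)|\le Ce^{-|x|/C}$ for some $C$. Put

$$
g_{jk}(y)=\frac1c\int_0^\infty e^{-\xi/c}\int_{y+\xi}^\infty J_{jk}(z)\,dz\,d\xi,\qquad m_{jk}=\int_{\mathbb R} J_{jk}. \tag{2.1}
$$

The function $g_{jk}$ is bounded and Lipschitz. It converges exponentially fast to $0$ at $+\infty$ and to $m_{jk}$ at $-\infty$.

Let $X_j$ be the displacement of front $j$ from uniform motion at speed $c$. Measure time in units of $\sigma/(2(\sigma+c)^2\sqrt\epsilon)$. The equations of [1, §3], summed over presynaptic layers, become

$$
dX_j=\sum_{k\ne j}g_{jk}(X_j-X_k)\,dt+\sqrt\mu\,dB_j,\qquad \mu=\frac{\sigma D\sqrt\epsilon}{(\sigma+c)^2}. \tag{2.2}
$$

The $B_j$ are independent standard Brownian motions, and $D$ is the single-front diffusivity of [1]. We write $L$ for the generator, $Y_j=X_{j+1}-X_j$ for the gaps, and $\bar X=N^{-1}\sum_jX_j$ for the center of mass. We also set

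$$
d=N(N-1)/2 .
$$

The letters $C$ and $c_1$ denote positive constants that may change from line to line.

We call $J_{jk}$ feedforward if $k<j$ and feedback if $k>j$. The feedback is **balanced** if

$$
\sum_{k>j}m_{jk}=0\qquad\text{for every }j. \tag{2.3}
$$

We say that the fronts **lock** if $Y$ has an invariant probability $\Pi$. We use three standard facts about uniformly elliptic diffusions [12, 13].

- Locking is equivalent to finiteness of the mean hitting time of a ball from every starting point.
- If it exists, $\Pi$ is unique and ergodic and has a positive density. It is proportional to the mean occupation measure of a stationary cycle between two concentric spheres.
- If $\Phi\ge0$ is $C^2$ and $L\Phi\le-f\le-c_1$ outside a compact set, with $f$ continuous, then the fronts lock and $\int f\,d\Pi<\infty$.

When the fronts lock, $\bar X(t)/t$ converges almost surely to a constant $v$, the change in speed caused by coupling.

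A **chain** is a network with $J_{jk}=0$ for $|j-k|>1$. For a chain we write

$$
a_j(y)=g_{j,j+1}(-y),\qquad b_j(y)=g_{j+1,j}(y).
$$

The drift of $X_j$ is then $a_j(Y_j)+b_{j-1}(Y_{j-1})$, and the drift of $Y_j$ is

$$
A_j(y)=b_j(y_j)-a_j(y_j)+a_{j+1}(y_{j+1})-b_{j-1}(y_{j-1}). \tag{2.4}
$$

Terms with index $0$ or $N$ are omitted.

### 2.2. Explicit results for two layers

For $N=2$, an invariant probability must have density proportional to $\exp\big(\mu^{-1}\int_0^y(b_1-a_1)\big)$. Hence the fronts lock exactly when $m_{12}>0$ and $m_{21}>0$, and $\Pi$ then has exponential tails.

In that case the equation

$$
\mu\chi''+(b_1-a_1)\chi'=v-\tfrac12(a_1+b_1)
$$

has a solution with bounded derivative. The process $\bar X-vt+\chi(Y)$ is a martingale, and the martingale central limit theorem gives a Gaussian limit for $(\bar X(t)-vt)/\sqrt t$. So the linear-noise picture is qualitatively correct whenever two fronts lock.

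## 3. A lower bound on the spread of locked fronts

**Theorem 1.** *Assume (2.3), let $\mu>0$, and suppose that the fronts lock. Then $N\ge3$ and*

$$
\Pi(|y|\ge R)\ge c_1R^{2-d},\qquad R\ge1 .
$$

*Moreover, if $Y$ is stationary, then for large $t$*

$$
\mathbb E\big[(\bar X(t)-\bar X(0)-vt)^2\big]\ge c_1v^2t^{3-d/2}.
$$

*Proof.* Let $\mathcal C=\{x_1<\dots<x_N\}$ and $h(x)=\prod_{j<k}(x_k-x_j)$. Let $\mathbb P^h_x$ be the law of Dyson's Brownian motion

$$
dX=\mu\nabla\log h\,dt+\sqrt\mu\,dB .
$$

This is the $h$-transform of Brownian motion killed on leaving $\mathcal C$ [5]. By the Karlin–McGregor and Harish-Chandra formulas, its transition density is

$$
C\,t^{-N^2/2}h(x')^2\exp\Big(-\frac{|x|^2+|x'|^2+2\vartheta|x||x'|}{2\mu t}\Big) \tag{3.1}
$$

for some $\vartheta=\vartheta(t,x,x')\in[-1,1]$. Consequently $X(t)/\sqrt t$ has a limit law with positive density on $\mathcal C$. Also, for $t\ge1$, the density of each $Y_j(t)$ is at most $C(x)\,t^{-3/2}y^2$.

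Let $\mathbf b$ be the drift in (2.2). By (2.3) there is $\lambda>0$ such that, on $\mathcal C$,

$$
|\mathbf b|^2+|\mathbf b||\nabla\log h|\le C\sum_je^{-\lambda y_j}(1+y_j^{-1}).
$$

The right side has $\mathbb P^h_x$-expectation $O(t^{-3/2})$ at time $t$, so it is almost surely integrable in time. Therefore the Girsanov factor

$$
\mathcal E_t=\exp\Big(\frac1\mu\int_0^t\mathbf b\cdot dX-\frac1{2\mu}\int_0^t|\mathbf b|^2ds\Big)
$$

converges $\mathbb P_x^h$-almost surely to a positive limit.

Let $\mathcal A_t$ be the event that $|Y(t)|\ge\sqrt t$ and that, for all $s\le t$, we have $X(s)\in\mathcal C$ and $|\bar X(s)-\bar X(0)|\le t^{2/3}$. Then

$$
\mathbb P_x(\mathcal A_t)=h(x)\,\mathbb E^h_x\big[\mathcal E_t\mathbf 1_{\mathcal A_t}/h(X(t))\big].
$$

Under $\mathbb P^h_x$ the center of mass is a Brownian motion, and $h$ is homogeneous of degree $d$. It follows that

$$
\liminf_{t\to\infty}t^{d/2}\,\mathbb P_x(\mathcal A_t)>0\qquad\text{for every }x\in\mathcal C. \tag{3.2}
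$$

Now run the stationary process for all real times. Let $\mathcal G_k$ be the event that the fronts are outside $\mathcal C$ at time $-k-1$ and that $\mathcal A_k$ occurs for the path started at time $-k$. These events are disjoint. The process passes from outside $\mathcal C$ to inside it in unit time with positive probability. So (3.2) and Fatou's lemma give $\mathbb P(\mathcal G_k)\ge c_1k^{-d/2}$ for large $k$.

Summability forces $d>2$, that is, $N\ge3$. Summing over $k\ge R^2$ gives the first bound. If $v\neq0$, $t$ is large and $t\le k\le2t$, then $|\bar X(0)-\bar X(-t)-vt|\ge|v|t/2$ on $\mathcal G_k$. Summing over these $k$ gives the second bound. ∎

In particular, three locked fronts with balanced feedback have infinite mean separation, however strong the coupling. If $v\ne0$, the variance of their displacement grows at least like $t^{3/2}$.

## 4. Phase-locking by Mexican hat feedback

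Theorem 1 counts only the excursions in which the fronts keep apart. To match it, any encounter between two fronts must tend to draw the whole group together. We arrange that interacting clusters move forward, unless they contain layer $N$, in which case they move backward.

**Theorem 2.** *Let $N\ge3$, $c>0$ and $\gamma>1$. There is a chain whose feedback weights all equal the balanced Mexican hat*

$$
J_{j,j+1}(x)=\tfrac12\big(e^{-|x|}-\gamma^{-1}e^{-|x|/\gamma}\big) \tag{4.1}
$$

*and whose feedforward weights are positive exponentials, except for the last, which is a difference of two exponentials. The weights do not depend on $\mu$, and the chain has the following properties.*

*(a) For $\mu=0$ the gaps have a unique equilibrium. It is linearly stable and attracts every initial condition.*

*(b) For every $0<q<d-2$ there is $\mu_q>0$ such that, for $0<\mu<\mu_q$, the fronts lock, $\int|y|^q\,d\Pi<\infty$, and $v<0$.*

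### 4.1. Choice of weights

Put $n=N-1$. For (4.1), every $a_j$ equals

$$
a(y)=\frac1c\int_{-\infty}^ye^{-(y-u)/c}k(u)\,du,\qquad k(u)=\tfrac12\operatorname{sgn}(u)\big(e^{-|u|/\gamma}-e^{-|u|}\big).
$$

Thus $|a|\le\frac12$, and $a(y)\ge c_1e^{-y/\gamma}$ for large $y$. The function $e^{y/c}a(y)$ decreases from $0$ on $(-\infty,0)$, then increases and is eventually positive. So $a$ has a single zero $y^*>0$, where it changes from negative to positive. Since $ca'=k-a$, we have $a'>0$ on $[0,y^*]$. Fix

$$
0<\xi_n<\dots<\xi_1<y^*.
$$

Let $E_s(x)=e^{-|x|/s}/2s$. Its transform (2.1) decreases strictly from $1$ to $0$ and equals $\frac{s}{2(s+c)}e^{-y/s}$ for $y\ge0$.

Set $m_0=0$. For $j=1,\dots,n-1$ in turn, take $J_{j+1,j}=m_jE_{s_j}$. Choose $s_j<1$ small and then $m_j$ so that

$$
b_j(0)=m_{j-1}+1,\qquad b_j(\xi_j)=b_j(0)e^{-\xi_j/s_j}<a(\xi_j)-a(\xi_{j+1}).
$$

Finally take $J_{N,N-1}=ME_s-M'E_\gamma$ with $s<\frac12$, where $M,M'>0$ are determined by

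$$
b_n(y)=2e^{y^*/\gamma}\Big[\frac s\gamma e^{-(y-\xi_n)/s}-e^{-(y-\xi_n)/\gamma}\Big],\qquad y\ge0 .
$$

Then $b_n'<0$ on $[0,\xi_n)$, $b_n\le-1$ on $[\xi_n,y^*]$, and $b_n<0$ on $[\xi_n,\infty)$. The constant $M'$ does not depend on $s$, while $se^{\xi_n/s}\to\infty$ as $s\to0$. We may therefore fix $s$ so that $b_n\ge m_{n-1}+1$ on $(-\infty,0]$.

The drifts (2.4) extend continuously to $[-\infty,\infty]^n$, and our choices give

$$
\begin{aligned}
&A_j\ge\tfrac12&&\text{if }y_j\le0,\\
&A_j<0&&\text{if }j<n,\ y_j\in[\xi_j,\infty]\text{ and }y_{j+1}\in[0,\xi_{j+1}],\\
&A_n<0&&\text{if }y_n\in[\xi_n,\infty).
\end{aligned}\tag{4.2}
$$

### 4.2. The locked state in the absence of noise

By (4.2), $y_n$ enters $[0,\xi_n]$ and stays there. The same then holds for $y_{n-1}$ and $[0,\xi_{n-1}]$, and so on. Every trajectory thus enters the box $\mathcal B=\prod_j[0,\xi_j]$.

The drift points strictly inward on $\partial\mathcal B$. Hence $\mathcal B$ contains an equilibrium, and all trajectories eventually lie in a slightly smaller box, on which $a'\ge c_1$ and $b_j'\le-c_1$. There the difference $u$ of two solutions of (2.2) obeys

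$$
\dot u_j=\lambda_j^+(t)(u_{j+1}-u_j)+\lambda_j^-(t)(u_{j-1}-u_j),
$$

with coefficients between two positive constants and the end terms omitted.

The time-one propagator is a stochastic matrix with entries bounded below. So $\max_ju_j-\min_ju_j$ decays exponentially. The same argument applies to the linearization at the equilibrium. This proves (a).

### 4.3. Locking in the presence of noise

Let $\omega_j=|a(y_j)|+|b_j(y_j)|$ and $\omega=\sum_j\omega_j$. The function $\omega$ is bounded. It is bounded below by a positive constant on each set $\{\min_jy_j\le C\}$.

Choose smooth convex functions $\phi_j\ge0$ that vanish exactly on $[0,\xi_j]$, with slope $-1$ on $(-\infty,-1]$ and slope $1$ on $[y^*,\infty)$.

**Lemma 1.** *There are functions $V$ and $\widehat V$ of the form $\sum_jw_j\phi_j(y_j)$, with all $w_j>0$, such that for all small $\mu$*

$$
LV\le-c_1\omega\ \text{ outside }(-1,y^*)^n,\qquad L(x_1+\widehat V)\le-c_1\omega\ \text{ everywhere}.
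$$

*The weights and $c_1$ do not depend on $\mu$.*

*Proof.* Put $f_0=a(y_1)$ and $f_j=\phi_j'(y_j)A_j$ for $1\le j\le n$. These functions are continuous on $[-\infty,\infty]^n$. We claim that, at each point other than $(\infty,\dots,\infty)$, the list $f_0,\dots,f_n$ has a last nonzero entry and that this entry is negative.

- If $y\in\mathcal B$, then $f_1=\dots=f_n=0$ and $f_0<0$.
- If $y\notin\mathcal B$ and $y_n<\infty$, let $j$ be the last index with $y_j\notin[0,\xi_j]$. Later entries vanish, and $f_j<0$ by (4.2).
- If $y_n=\infty$, let $j$ be the last index with $y_j<\infty$. Then $f_{j+1}=-b_j(y_j)<0$, and later entries vanish.

Let $K$ be the complement of $\mathcal T=(y^*,\infty]^n$, a compact set, and let $K_j=K\cap\{f_{j+1}=\dots=f_n=0\}$. Starting with $w_0=1$, we choose increasing weights so that $S_j=\sum_{i\le j}w_if_i<0$ on $K_j$.

The claim gives this for $j=0$. For the inductive step, note that $f_j\le0$ on $K_j$, and that $S_{j-1}<0$ on $K_j\cap\{f_j=0\}$. So $f_j\le-c_1$ on the compact set $K_j\cap\{S_{j-1}\ge0\}$, and any large $w_j$ works. We obtain $S_n\le-c_1$ on $K$.

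On $\mathcal T$ we have

$$
S_n=\sum_{j=1}^n(w_{j-1}-w_j)a(y_j)+\sum_{j<n}(w_j-w_{j+1})b_j(y_j)+w_nb_n(y_n)\le-c_1\omega ,
$$

because there $a\ge0$, $b_j\ge0$ for $j<n$, and $b_n\le0$. The noise adds $\mu\sum_j w_j\phi_j''$, which is $O(\mu)$ and vanishes on $\mathcal T$. This proves the bound for $\widehat V$.

For $V$, remove $(-1,y^*)^n$ from $K$, so that the first case does not arise. Then repeat the argument starting with $w_0=0$ and $w_1=1$. ∎

The function $V$ decreases on average when fronts interact. We now modify a power of $V$ so that it also decreases when they are far apart.

**Lemma 2.** *Let $2<p<d$. For all small $\mu>0$ there is a $C^2$ function $\Phi\geq0$ with $L\Phi\le-c_1\mu|y|^{p-2}$ outside a compact set.*

*Proof.* Let $\rho=|x-\bar x\mathbf 1|$, and regard $H=h\rho^{p-d}$ as a function of the gaps. It is $C^2$ and homogeneous of degree $p$. Since $h$ is harmonic,

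$$
\nabla^2H=-(d-p)(d+p+N-3)\,H/\rho^2 . \tag{4.3}
$$

Here and below $\nabla$ is taken in the variables $x$.

On the orthant $z\ge0$, the function $H(z)$ is nonnegative and vanishes on every face. The mean value theorem gives, for its derivatives in the gap variables,

$$
|\partial_iH(z)|\le Cz_j|z|^{p-2}\quad(i\ne j),\qquad \partial_jH(z)\ge-Cz_j|z|^{p-2}. \tag{4.4}
$$

Since $s_j<\gamma$ and $b_n$ is eventually negative, there is $y_0>y^*$ such that $b_j\le a$ on $[y_0,\infty)$ for all $j$. Let $\zeta$ be smooth and convex, zero on $(-\infty,y_0]$ and of slope $1$ on $[y_0+1,\infty)$. Put $z_j=\zeta(y_j)$. For large $|y|$ we have $V\asymp|y|$ and $0\le z_j\le CV$.

Let $M_0=p(p-1)\sup|\nabla V|^2+2$. For small $\delta>0$, take a smooth concave $\chi$ on $[0,\infty)$ that is constant beyond $2\delta$ and satisfies

$$
\chi(0)=0,\qquad 0\le\chi'\le2M_0\delta,\qquad \chi''=-M_0\ \text{ on }[0,\delta].
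$$

For large $|y|$ define

$$
\Phi=V^p\Big(1+\sum_j\chi(z_j/V)\Big)+\Lambda H(z).
$$

We will choose $\delta$, then $\Lambda$, then $\mu$. Regarding $\Phi$ as a function of $(V,z)$, write

$$
L\Phi=\Phi_V\,LV+\sum_j\Phi_{z_j}Lz_j+\frac\mu2\Sigma ,
$$

where $\Sigma=O(V^{p-2})$ collects the second derivatives.

*First-order terms.* Concavity gives $\chi(u)\ge u\chi'(u)$, so $\Phi_V\ge pV^{p-1}$. Next,

$$
Lz_j=\zeta'(y_j)\big[(b_j-a)(y_j)+a(y_{j+1})-b_{j-1}(y_{j-1})\big]+\mu\zeta''(y_j).
$$

Thus $|Lz_j|\le C\omega$ for $\mu\le1$. Using (4.4) and $\zeta'\,(b_j-a)\le0$, we get

$$
\sum_j\partial_jH\,Lz_j\le CV^{p-2}\sum_j\omega_jz_j+C\mu V^{p-1}\omega .
$$

The weights decay exponentially, so $\omega_jz_j\le\omega\sqrt V+o(1)$ as $V\to\infty$. By Lemma 1, the first-order terms total at most

$$
V^{p-1}\omega\big(-c_1+C\delta+C\Lambda\mu+C\Lambda V^{-1/2}\big)+o(V^{p-2}), \tag{4.5}
$$

where $c_1$ and $C$ do not depend on $\delta$, $\Lambda$ or $\mu$.

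*Second-order terms.* Where all $y_j>y_0+1$, the functions $V$ and $z_j$ are affine. With $u_j=z_j/V$, we have there

$$
\Sigma=V^{p-2}\Big[p(p-1)|\nabla V|^2+\sum_j\chi''(u_j)|\nabla z_j-u_j\nabla V|^2+O(\delta)\Big]+\Lambda(\nabla^2H)(z).
$$

Since $|\nabla z_j|^2=2$, the bracket is at most $-1$ when some $u_j\le\delta$, provided $\delta$ is small. When all $u_j>\delta$, (4.3) gives $(\nabla^2H)(z)\le-c(\delta)V^{p-2}$ with $c(\delta)>0$. A large $\Lambda$ therefore makes $\Sigma\le-V^{p-2}$ throughout this region.

With $\delta$ and then $\mu$ small, (4.5) is at most $-c_1V^{p-1}\omega+o(V^{p-2})$. This proves the lemma where all $y_j>y_0+1$. Elsewhere $\omega$ is bounded below, so (4.5) dominates $\Sigma$ for large $V$. ∎

Lemma 2 with $p=q+2$ gives locking and the moment bound in (b). Under stationarity, $X_1(t)/t\to v$ and $\widehat V(Y(t))/t\to0$ in probability. Itô's formula and Lemma 1 then yield

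$$
v\le-c_1\int\omega\,d\Pi<0 .
$$

This completes the proof of Theorem 2.

## 5. Breakdown of Brownian wandering in three layers

Consider any three-layer chain with balanced feedback, $m_{12}=m_{23}=0$. Assume that feedforward excitation is strong enough to restore the order of the fronts:

$$
m_{21}>\sup(-a_2),\qquad m_{32}>\sup b_1 . \tag{5.1}
$$

Equivalently, $A_j\ge c_1$ whenever $y_j$ is sufficiently negative, whatever the other gap is. Define

$$
\psi_j(y)=\exp\Big(-\frac1\mu\int_y^\infty(b_j-a_j)\Big),\qquad
\ell_j=\frac1{\sqrt3\,\mu}\int_{\mathbb R}(a_j+b_j)\psi_j ,
$$

and

$$
\alpha=\frac3\pi\big(\arctan\ell_1-\arctan\ell_2\big)\in(-3,3). \tag{5.2}
$$

**Theorem 3.** *For such a chain and any $\mu>0$, the fronts lock if and only if $\alpha>2$. In that case $\Pi(|y|\ge R)\asymp R^{2-\alpha}$ as $R\to\infty$. If also $v\ne0$, there is $\kappa>0$ such that, from any initial condition,*

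$$
\frac{\bar X(t)-vt}{t^{2/\alpha}}\ \Longrightarrow\ -v\kappa S .
$$

*Here $S$ is the stable variable of index $\alpha/2\in(1,\frac32)$ with*

$$
\log\mathbb Ee^{isS}=\Psi(s)=\frac\alpha2\int_0^\infty(e^{isu}-1-isu)\,u^{-1-\alpha/2}\,du .
$$

### 5.1. Averaging across the walls

Identify the gaps with the point $x-\bar x\mathbf 1$ in the Euclidean plane orthogonal to $\mathbf 1$. In polar coordinates,

$$
y_1=\sqrt2\,r\sin\theta,\qquad y_2=\sqrt2\,r\sin(\pi/3-\theta).
$$

Ordered fronts occupy the wedge $\mathcal W=\{0\le\theta\le\pi/3\}$, and wall $j$ is its boundary ray $y_j=0$. The noise is isotropic. The drift is $\mathbf u=\mathbf u_1(y_1)+\mathbf u_2(y_2)$, where $\mathbf u_j$ is the projection of $a_j\mathbf e_j+b_j\mathbf e_{j+1}$.

Put $\mathbf v_j=\mu^{-1}\int\mathbf u_j\psi_j$. Since $\int(b_j-a_j)\psi_j=\mu$, we have $\mathbf v_j\cdot\nabla y_j=1$. The walls have directions $(-1,-1,2)/\sqrt6$ and $(-2,1,1)/\sqrt6$. It follows that $\mathbf v_j$ is tilted from the inward normal toward the vertex by the angle

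$$
\theta_1=\arctan\ell_1,\qquad\theta_2=-\arctan\ell_2 .
$$

In this section we redefine $\omega_j$ as the multiple of $(1+e^{\lambda y_j})^{-1}$ with $\int\omega_j\psi_j=\mu$. We take $\lambda>0$ small enough that $|a_j|+|b_j|\le C\omega_j$. Put

$$
\omega=\omega_1+\omega_2,\qquad y^-=y_1^-+y_2^-,\qquad\Omega=e^{-\lambda y_1}+e^{-\lambda y_2},
$$

where $y_j^-=\max(-y_j,0)$. Then $\omega+y^-\le C\Omega$. By (5.1), after decreasing $\lambda$ if necessary,

$$
L(r^s\Omega)\le r^s(C\omega-c_1\Omega)\qquad\text{for each fixed }s\text{ and large }r. \tag{5.3}
$$

Define vector-valued correctors by

$$
\boldsymbol\chi_j'(y)=\frac1{\mu\psi_j(y)}\int_{-\infty}^y(\omega_j\mathbf v_j-\mathbf u_j)\psi_j,\qquad\boldsymbol\chi_j(+\infty)=0 .
$$

The integral over the whole line vanishes, and $\psi_j\asymp e^{m_{j+1,j}y/\mu}$ at $-\infty$. Hence $|\boldsymbol\chi_j'|\le C\omega_j$. The sum $\boldsymbol\chi=\boldsymbol\chi_1(y_1)+\boldsymbol\chi_2(y_2)$ satisfies

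$$
|\boldsymbol\chi|\le C(\omega+y^-),\qquad \mathbf u+L\boldsymbol\chi=\omega_1\mathbf v_1+\omega_2\mathbf v_2+O(\omega_1\omega_2). \tag{5.4}
$$

Let $f$ be smooth and homogeneous of degree $q$ on the punctured plane. Let $\mathcal D_jf$ be the value of $\mathbf v_j\cdot\nabla f$ at the point $r=1$ of wall $j$. For $\tilde f=f+\boldsymbol\chi\cdot\nabla f$ and large $r$,

$$
L\tilde f=\frac\mu2\nabla^2f+r^{q-1}\sum_j\omega_j\mathcal D_jf+O\big(r^{q-3/2}\omega+r^{q-2}y^-+r^{q-3}\big). \tag{5.5}
$$

This follows from (5.4) and three estimates.

- The terms in which $\boldsymbol\chi$ or its derivative multiplies higher derivatives of $f$ are $O(r^{q-2}(\omega+y^-))$.
- One of the $|y_j|$ is at least $c_1r$, so $r\omega_1\omega_2\le C(\omega+y^-)$.
- Replacing $\mathbf v_j\cdot\nabla f$ by $r^{q-1}\mathcal D_jf$ costs $O(r^{q-2}(y_j^++y^-))$, and $\omega_jy_j^+\le\sqrt r\,\omega_j+C/r$.

Outside $\mathcal W$ we have $\omega\ge c_1$, so there the error in (5.5) absorbs any term of order $r^{q-2}$.

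Let $0<q<\alpha$. Choose $\theta_j'\in(-\pi/2,\theta_j)$ with $\theta_1'+\theta_2'=q\pi/3$. For small $\eta>0$, the function

$$
f_q=r^q\big(\cos(q\theta-\theta_1')-\eta\big)
$$

is positive and strictly superharmonic on $\mathcal W\setminus\{0\}$, and $\mathcal D_jf_q<0$. Extend it to a smooth positive homogeneous function on the punctured plane. Then (5.5) gives

$$
L\tilde f_q\le-c_1(r^{q-2}+r^{q-1}\omega)+Cr^{q-2}y^-. \tag{5.6}
$$

Add a small multiple of $r^{q-1}\Omega$ and use (5.3). The resulting function $\Phi_q$ satisfies, for large $r$,

$$
\Phi_q\asymp r^q+r^{q-1}\Omega,\qquad L\Phi_q\le-c_1(r^{q-2}+r^{q-1}\Omega). \tag{5.7}
$$

Only finitely many functions of this kind are used below. Fix $r_0$ large enough for all of them, and let $\tau$ be the hitting time of $\{r\le r_0\}$.

Suppose that $\alpha>2$. Let $\varphi\ge0$ be smooth, equal to $y^2$ for $y\le-1$ and zero for $y\ge0$. By (5.1), $L\sum_j\varphi(y_j)\le C\omega-c_1y^-$. Add a large multiple of $\sum_j\varphi(y_j)$ to $\tilde f_2$. By (5.6), for large $r$ the sum lies between $0$ and $Cr^2$, and its image under $L$ is at most $-c_1$. Therefore

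$$
\mathbb E_y\tau\le Cr^2, \tag{5.8}
$$

and the fronts lock.

### 5.2. Size of excursions

For $\alpha>0$, the function $h_\alpha=r^\alpha\cos(\alpha\theta-\theta_1)$ of [6] is positive and harmonic on $\mathcal W\setminus\{0\}$, with $\mathcal D_jh_\alpha=0$. Extend it as above and put $\varrho=h_\alpha^{1/\alpha}\asymp r$. For $\alpha\le0$, put $\varrho=r$. Let $T_R$ be the hitting time of $\{\varrho\ge R\}$.

**Lemma 3.** *If $\alpha>0$, then $R^\alpha\mathbb P_y(T_R<\tau)$ converges locally uniformly on $\{r>r_0\}$ to a positive continuous function $\mathcal H(y)$. The probability that $T_R<\tau$ and $y^-\ge\sqrt R$ at time $T_R$ decays faster than any power of $R$, locally uniformly in $y$.*

*Proof.* Fix $\max(0,\alpha-\frac12)<q<q'<\alpha$. Optional stopping for $\Phi_q$ gives the second assertion. It also shows that $\tau<\infty$ and

$$
\mathbb E_y\int_0^\tau(r^{q-2}+r^{q-1}\Omega)\,dt\le C\Phi_q(y). \tag{5.9}
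$$

By (5.5), $|L\tilde h_\alpha|$ is at most a constant times this integrand. Also $|\tilde h_\alpha-h_\alpha|\le Cr^{\alpha-1}(1+y^-)\le C\Phi_q$, as one sees by separating the cases $y^-\le\sqrt r$ and $y^->\sqrt r$.

Define

$$
\mathcal H(y)=\tilde h_\alpha(y)-\mathbb E_y\tilde h_\alpha(Y(\tau))+\mathbb E_y\int_0^\tau L\tilde h_\alpha\,dt .
$$

Dynkin's formula at $\tau\wedge T_R$ gives

$$
\big|R^\alpha\mathbb P_y(T_R<\tau)-\mathcal H(y)\big|\le C\,\mathbb E_y[\Phi_q(Y(T_R));T_R<\tau]\le CR^{q-q'}\Phi_{q'}(y).
$$

So the convergence is locally uniform and $\mathcal H$ is continuous. Since $\mathcal H=h_\alpha+O(\Phi_q)$, it is positive far out in $\mathcal W$. The Markov property then makes it positive on all of $\{r>r_0\}$. ∎

Let $Z$ be Brownian motion of variance $\mu$ in $\mathcal W$, reflected along $\mathbf v_j$ at wall $j$. Up to the time $\tau_0$ at which it reaches the vertex, it is constructed by successive half-plane Skorokhod maps.

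**Lemma 4.** *Suppose that $Y(0)/R\to z\in\mathcal W\setminus\{0\}$. Then $Y^R(t)=Y(R^2t)/R$ converges in law to $Z$, started at $z$, up to exit from any annulus. If $\alpha>0$, the exit time and position from $\{\delta<\varrho<K\}$ also converge. If $\alpha>2$, then $\tau/R^2\Rightarrow\tau_0$.*

*Proof.* We use the perturbed Skorokhod problem, as in [14]. By (5.4) and Itô's formula,

$$
Y^R=z+M^R+\mathbf v_1\Lambda_1^R+\mathbf v_2\Lambda_2^R+e^R,\qquad\Lambda_j^R(t)=\frac1R\int_0^{R^2t}\omega_j\,ds .
$$

The martingale $M^R$ has bounded quadratic variation rate. It differs from a Brownian motion of variance $\mu$ by a martingale with quadratic variation $O(R^{-1}(\Lambda^R_1+\Lambda^R_2))$. The error $e^R$ consists of $Y^R(0)-z$, an increment of $\boldsymbol\chi/R$, and a term $O(R^{-1}\int\omega_1\omega_2\,ds)$.

By (5.1) and comparison with a reflected Brownian motion with positive drift, $y^-/R\to0$ in probability, uniformly on $[0,R^2t]$. While $Y^R$ is in an annulus, one gap is therefore at least $c_1R$, and so $e^R\to0$. In addition, $\Lambda_j^R$ gains only $o(1)$ during the times when $Y_j\ge\sqrt R$.

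Away from the other wall, the $y_j$-component is thus the one-dimensional Skorokhod equation, up to errors that vanish uniformly. The Skorokhod map is Lipschitz, so this determines $\Lambda_j^R$ from $M^R$ up to $o(1)$.

Within the annulus, each passage between neighborhoods of the two walls requires a displacement of $M^R$ that is bounded below. Since $M^R$ is tight, so is the number of passages, and hence so are the $\Lambda_j^R$. It follows that $M^R$ converges to Brownian motion and $Y^R$ converges to $Z$.

For $\alpha>0$, the process $h_\alpha(Z)$ is a local martingale whose quadratic variation rate is bounded below on annuli. It therefore leaves each annulus and crosses a level as soon as it reaches it. This gives convergence of the exits.

The probability that $Z$ reaches level $K$ is $O(K^{-\alpha})$. For $\alpha>2$, (5.8) bounds the mean time remaining after $\varrho$ falls to $\delta R$ by $C\delta^2R^2$. Letting $K\to\infty$ and $\delta\to0$ proves the last assertion. ∎

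We can now exclude locking for $\alpha\le2$. We claim that, for some $y$ and all large $R$,

$$
\mathbb P_y\big(T_R<\tau,\ y^-\le\sqrt R\text{ at time }T_R\big)\ge c_1R^{-2}. \tag{5.10}
$$

For $0<\alpha\le2$, this is Lemma 3.

For $\alpha\le0$, construct $f_1$ as before, but with $\theta_j'\in(\theta_j,\pi/2)$ and with $+\eta$ in place of $-\eta$. The signs in (5.6) reverse. Subtracting a small multiple of $\Omega$ from $\tilde f_1$ gives a function $G\le Cr$ with $LG\ge0$ for $r\ge r_0$. If $y$ is far out in $\mathcal W$, optional stopping yields

$$
\mathbb P_y\big(T_R<\tau,\ G(Y(T_R))>0\big)\ge c_1/R.
$$

On this event $\Omega\le CR$ at time $T_R$, which proves (5.10).

By Lemma 4 and compactness, the process then survives a further time $R^2$ with probability bounded below. So $\mathbb P_y(\tau>t)\ge c_1/t$ and $\mathbb E_y\tau=\infty$. The fronts do not lock.

For $\alpha>2$, consider the mean time spent in $\{\varrho\ge R\}$ before $\tau$. By (5.8) it is at most $CR^2\,\mathbb P_y(T_R<\tau)$. By Lemma 4 it is at least $c_1R^2\,\mathbb P_y(T_{2R}<\tau)$. Lemma 3 and the cycle representation of $\Pi$ give $\Pi(|y|\ge R)\asymp R^{2-\alpha}$.

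### 5.3. Duration of excursions

**Lemma 5.** *If $\alpha>2$, there is $\kappa_0\in(0,\infty)$ such that $t^{\alpha/2}\,\mathbb P_y(\tau>t)\to\kappa_0\mathcal H(y)$, locally uniformly on $\{r>r_0\}$.*

*Proof.* Throughout, the starting point may vary along a convergent sequence in $\{r>r_0\}$. This gives the uniformity.

Let $\Gamma=\mathcal W\cap\{\varrho=1\}$. From any point of $\Gamma$, the process $Z$ reaches level $2$ before $\tau_0$ with probability $2^{-\alpha}$. Conditioning on this event and dividing the hitting position by $2$ defines a Markov kernel $Q$ on $\Gamma$.

This kernel satisfies Doeblin's condition. Indeed, by continuity of the Skorokhod map and compactness, $Z$ reaches a fixed interior disc before leaving $\{\frac12<\varrho<2\}$ with probability bounded below. From that disc, Harnack's inequality gives a common nonzero minorant for the hitting laws of level $2$. Let $\nu$ be the invariant law of $Q$.

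Let $\nu_R$ be the law of $Y(T_R)/R$ given $T_R<\tau$. Along a subsequence of any sequence $R\to\infty$, we have $\nu_{2^{-k}R}\to\nu^{(k)}$ for every $k\ge0$. By Lemma 3 these limits are supported on $\Gamma$, and $\mathbb P_y(T_{2R}<\tau\mid T_R<\tau)\to2^{-\alpha}$.

Lemma 4 then gives $\nu^{(k)}\ge\nu^{(k+1)}Q$. Both sides are probability measures, so they are equal. Thus $\nu^{(0)}=\nu^{(k)}Q^k$ for every $k$, which forces $\nu^{(0)}=\nu$. We conclude that $\nu_R\to\nu$.

Next, (5.8) gives $\sup_y\mathbb E_y(\tau\wedge T_R)\le CR^2$. The Markov property then gives $\sup_y\mathbb E_y(\tau\wedge T_R)^2\le CR^4$. Split the path at the times $T_{2^k}$ and apply Lemma 3 and Minkowski's inequality. Since $\alpha<4$,

$$
\|\tau\wedge T_R\|_{L^2(\mathbb P_y)}\le C\sum_{1\le2^k\le2R}2^{2k}2^{-k\alpha/2}\le CR^{2-\alpha/2}. \tag{5.11}
$$

Put $\kappa_0=\sup_{s>0}s^{\alpha/2}\,\mathbb P_\nu(\tau_0>s)$, which is positive, and take $R=\delta\sqrt t$. Discarding the time before $T_R$ and using Lemmas 3 and 4, we obtain

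$$
\liminf_{t\to\infty}t^{\alpha/2}\mathbb P_y(\tau>t)\ge\mathcal H(y)\,\delta^{-\alpha}\,\mathbb P_\nu(\tau_0>\delta^{-2}).
$$

This holds for every $\delta>0$, so the lower limit is at least $\kappa_0\mathcal H(y)$.

Conversely, fix $0<\eta<1$ and bound $\mathbb P_y(\tau\wedge T_R>\eta t)$ by (5.11). This gives

$$
\limsup_{t\to\infty}t^{\alpha/2}\mathbb P_y(\tau>t)\le C\eta^{-2}\delta^{4-\alpha}+\mathcal H(y)\,\delta^{-\alpha}\,\mathbb P_\nu\big(\tau_0\ge(1-\eta)\delta^{-2}\big).
$$

The right side is finite, so $\kappa_0<\infty$. Its last term is at most $\kappa_0\mathcal H(y)(1-\eta)^{-\alpha/2}$. Now let $\delta\to0$ and then $\eta\to0$. ∎

### 5.4. Motion of the center of mass

Let $\alpha>2$ and $v\neq0$. Divide the path into cycles that start on $\{r=r_0\}$, reach $\{r=2r_0\}$ and return. By Harnack's inequality, their starting points $\hat y_k$ form a uniformly ergodic Markov chain.

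Let $\Theta_k$ be the duration of cycle $k$, and let $\Xi_k$ be the increment of $\bar X-vt$ during it. The outward leg has uniformly bounded moments. Lemma 5 therefore gives

$$
\mathbb P(\Theta_k>t\mid\hat y_k=y)\sim K(y)\,t^{-\alpha/2} \tag{5.12}
$$

uniformly in $y$, with $K$ positive and continuous.

The center of mass moves little during a cycle. Its drift is $O(\omega)$, so consider $I=\int_0^\tau\omega\,dt$. By (5.7) with $q=1$, we have $\mathbb E_yI\le C(r+\Omega)$. By (5.7) with $q=2$,

$$
\mathbb E_yI^2=2\,\mathbb E_y\int_0^\tau\omega\,\mathbb E_{Y(t)}I\,dt\le C\,\mathbb E_y\int_0^\tau r\Omega\,dt\le C\Phi_2(y).
$$

Doob's inequality controls the Brownian part. Hence the maximal displacement of $\bar X$ in a cycle has uniformly bounded second moment.

It follows that $-\Xi_k/v$ has the right tail (5.12) and a left tail $O(t^{-2})$. Put $m(y)=\mathbb E[\Xi_k\mid\hat y_k=y]$. Integrating the tails by parts gives, uniformly in $y$ as $s\to0$,

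$$
\log\mathbb E\big[e^{is(\Xi_k-m(y))}\,\big|\,\hat y_k=y\big]=K(y)\Psi(-vs)+o(|s|^{\alpha/2}). \tag{5.13}
$$

We conclude by a martingale argument of the kind used in [15]. Let $\mathcal M_l=\sum_{k\le l}(\Xi_k-m(\hat y_k))$. Divide $\exp(isl^{-2/\alpha}\mathcal M_l)$ by the product of the conditional characteristic functions of its $l$ increments. The quotient has mean one and is bounded uniformly for large $l$.

By (5.13) and the ergodic theorem, the product tends to $\exp(\bar K\Psi(-vs))$, where $\bar K$ is the stationary mean of $K$. Thus

$$
l^{-2/\alpha}\mathcal M_l\Rightarrow-v\bar K^{2/\alpha}S .
$$

The function $m$ is bounded, and its stationary mean is zero because $\bar X(t)/t\to v$. By uniform ergodicity, its partial sums up to $l$ are $O(\sqrt l)$ in probability, which is negligible.

The number of cycles completed by time $t$ is $(1+o(1))\,t/\bar\Theta$, where $\bar\Theta$ is the stationary mean duration. Consider any fixed window of $\eta t$ cycles. Truncation at $t^{2/\alpha}$ and Doob's inequality bound the mean oscillation of $\mathcal M$ over the window by $C\sqrt\eta\,t^{2/\alpha}$. The same bound holds for the longest cycle and for the largest displacement within a cycle.

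Letting $\eta\to0$ shows that neither the random index nor the unfinished cycle affects the limit. The time before the first cycle is almost surely finite. This proves Theorem 3, with $\kappa=(\bar K/\bar\Theta)^{2/\alpha}$. ∎

### 5.5. Explicit results for Mexican hat feedback

Take the chain of §4 with $N=3$. It satisfies (5.1), by the first line of (4.2). The potential $\int_y^\infty(b_j-a)$ is negative for large $y$ and tends to $+\infty$ as $y\to-\infty$. So it has a negative global minimum, and $a=b_j$ at each minimizer.

For $j=1$ this common value is positive, because $b_1>0$. For $j=2$ it is negative, because the zeros of $b_2-a$ lie in $(0,\xi_2)$. By Laplace's method, $\ell_1\to+\infty$ and $\ell_2\to-\infty$ exponentially fast in $1/\mu$. Thus

$$
0<3-\alpha\le Ce^{-c_1/\mu}\qquad\text{for small }\mu .
$$

In summary, this chain has a unique, globally attracting locked state without noise. For all sufficiently weak noise its three fronts lock, although no two of its layers lock when the third is removed. Their mean separation is infinite. Since $v<0$, their center of mass has a stable limit law whose index tends to $3/2$. The large fluctuations are forward surges, during which the separated fronts travel at their natural speed and gain on the slower locked state.

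## 6. Discussion

For the Langevin equations with balanced feedback and exponentially decaying weights, the best tail exponent is set by the number of layers. No choice of weights gives more than $N(N-1)/2-2$, and for $N\ge3$ a fixed nearest-neighbor chain approaches this value as the noise vanishes. The three-layer example shows that global stability of the deterministic locked state, even together with a stationary distribution, does not imply Brownian wandering.

These are statements about long times at fixed noise. They do not contradict the use of a linear-noise approximation near the locked state. Like the phase slips of [1], the excursions responsible for the tails begin with a rare escape from that state.

Exact balance is a nongeneric condition, but the stable law persists over long times under small imbalance. Changing the weights by at most $\delta$ in $L^1$ changes each $g_{jk}$ by at most $\delta$. By Girsanov's theorem and Pinsker's inequality, the law of the path on $[0,t]$ changes by at most $C\delta\sqrt{t/\mu}$ in total variation. The limit in Theorem 3 therefore still holds if $t\to\infty$ and $\delta^2t\to0$ at fixed $\mu$.

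Two problems remain open. One is to find the exact exponent at fixed noise for $N\ge4$. The other is to justify the reduction from (1.1) over the long times on which these excursions occur.

## References

[1] P. C. Bressloff and Z. P. Kilpatrick, *Nonlinear Langevin equations for wandering patterns in stochastic neural fields*, SIAM J. Appl. Dyn. Syst. 14 (2015); arXiv:1410.1475.

[2] P. C. Bressloff and M. A. Webber, *Front propagation in stochastic neural fields*, SIAM J. Appl. Dyn. Syst. 11 (2012).

[3] Z. P. Kilpatrick, *Coupling layers regularizes wave propagation in laminar stochastic neural fields*, arXiv:1311.2607.

[4] Z. P. Kilpatrick, *Interareal coupling reduces encoding variability in multi-area models of spatial working memory*, Front. Comput. Neurosci. 7 (2013).

[5] D. J. Grabiner, *Brownian motion in a Weyl chamber, non-colliding particles, and random matrices*, Ann. Inst. H. Poincaré Probab. Statist. 35 (1999).

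[6] S. R. S. Varadhan and R. J. Williams, *Brownian motion in a wedge with oblique reflection*, Comm. Pure Appl. Math. 38 (1985).

[7] T. Sasamoto and H. Spohn, *Point-interacting Brownian motions in the KPZ universality class*, Electron. J. Probab. 20 (2015).

[8] S. Aspandiiarov, R. Iasnogorodski and M. Menshikov, *Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant*, Ann. Probab. 24 (1996).

[9] M. Menshikov and D. Petritis, *Markov chains in a wedge with excitable boundaries*, in Analytic Methods in Applied Probability, Amer. Math. Soc., 2002.

[10] C. da Costa, M. Menshikov and A. Wade, *Passage-times for partially-homogeneous reflected random walks on the quadrant*, arXiv:2307.07458.

[11] D. Denisov and V. Wachtel, *Random walks in cones*, Ann. Probab. 43 (2015).

[12] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

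[13] S. P. Meyn and R. L. Tweedie, *Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes*, Adv. Appl. Probab. 25 (1993).

[14] R. J. Williams, *An invariance principle for semimartingale reflecting Brownian motions in an orthant*, Queueing Systems 30 (1998).

[15] M. Jara, T. Komorowski and S. Olla, *Limit theorems for additive functionals of a Markov chain*, Ann. Appl. Probab. 19 (2009).
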